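\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ra}{\rightarrow}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Convergence of\\ Monte Carlo Exploring Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Synchronous Monte Carlo Exploring Starts, or optimistic policy iteration, is known to converge for stochastic shortest path problems in which every policy is proper. The existing proofs compare the iterates with a family of stochastic iterations driven by contractions in a weighted maximum norm. In this paper, we replace that comparison with a few lines of monotonicity, which show directly that every policy used infinitely often is optimal. The only theorem quoted in the proof is that an $L^2$-bounded martingale converges. As a side result, the same argument covers nonuniform exploring starts with normalized stepsizes.
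\end{abstract}

\section{Introduction}

Monte Carlo Exploring Starts (MCES) is among the most elementary algorithms in reinforcement learning \cite[Chapter 5]{sutton}. It simulates a policy that is greedy for the current value estimate, moves the estimate a small step toward the observed costs, and repeats. The analysis is harder than this description suggests, because the target of the update jumps whenever the greedy policy changes.

Tsitsiklis \cite{tsitsiklis} proved convergence for discounted problems in which all states are updated at the same rate. Chen \cite{chen18} and Liu \cite{liu} extended this to undiscounted problems in which every policy is proper. Other variants are known to converge in feed-forward environments \cite{wang}, with lookahead \cite{winnicki}, for discount factors below $1/2$ \cite{delattre}, and when action values are updated uniformly within each state \cite{ov1}. For general nonuniform updates, there are now counterexamples \cite{chen26,ov2}.

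The proofs in \cite{tsitsiklis,chen18,liu}, which are the simplest we know of, have two stages. The first is a short computation showing that the Bellman residual is asymptotically nonpositive. The second carries most of the weight. For each $\varepsilon>0$, it bounds the iterates, from some random time on, by an auxiliary stochastic iteration driven by an $\varepsilon$-perturbed Bellman operator. It then invokes the convergence theorem for stochastic iterations of contractions \cite[Proposition 4.4]{bt}, estimates the perturbed fixed point, and lets $\varepsilon\ra0$. Without discounting, it also needs a weighted norm in which the Bellman operator contracts \cite[Proposition 2.2]{bt}. Moreover, the random time depends on the future, which calls for an additional argument \cite{errata}.

In this paper, we prove the main theorem of \cite{liu}, under the same assumptions, without any part of this second stage. We keep Tsitsiklis's residual computation and reproduce it in full. We then consider the component-wise largest cost $\bar J$ of the policies that are used infinitely often. It was observed by Oliviers and Vinnicombe \cite{ov1}, for action values, that these policies bound the iterates asymptotically. Our contribution is the step that closes the argument: the two facts together imply $\bar J\le T_\nu\bar J$ for the dynamic programming operator $T_\nu$ of every policy $\nu$, and this forces $\bar J$ to be the optimal cost.

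Section \ref{sec:pre} sets up the problem and proves two elementary lemmas, and Section \ref{sec:main} completes the proof. The two sections after that are supplements: Section \ref{sec:nonuniform} treats nonuniform exploration, and Section \ref{sec:ex} shows by example why the residual step is kept. Section \ref{sec:con} concludes.

\section{Problem formulation and preliminaries}\label{sec:pre}

\subsection{Markov decision problem}

We use the notation of \cite{liu}. There are states $S=\set{1,\dots,n}$, a finite action set $A$, and a cost-free absorbing terminal state. Taking action $a$ in state $i$ costs $g(i,a)\in\Real$ and leads to $j\in S$ with probability $P_{ij}(a)$. With the remaining probability, the process terminates. Let $\Pi$ be the finite set of policies $\mu:S\ra A$. Write $g_\mu$ for the vector with entries $g(i,\mu(i))$ and $P_\mu$ for the matrix with entries $P_{ij}(\mu(i))$. Inequalities, maxima, minima, and upper and lower limits of vectors are all taken component-wise, and $\norm{\cdot}$ is the maximum norm.

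A policy is \emph{proper} if it terminates with probability 1 from every state.

\begin{assum}\label{as:proper}
Every $\mu\in\Pi$ is proper.
\end{assum}

The row sums of $P_\mu^k$ are the probabilities of surviving $k$ steps. Hence $P_\mu^k\ra0$, and, as always for powers of a matrix, the convergence is geometric. The undiscounted cost-to-go of $\mu$ and the optimal cost-to-go are
\[
J^\mu=\sum_{k=0}^\infty P_\mu^kg_\mu,\qquad J^*=\min_{\mu\in\Pi}J^\mu .
\]

\subsection{Dynamic programming operators}

For $J\in\Real^n$, let
\[
T_\mu J=g_\mu+P_\mu J,\qquad TJ=\min_{\mu\in\Pi}T_\mu J .
\]
These maps are continuous, and $T_\mu J^\mu=J^\mu$. Since $P_\mu$ has nonnegative entries, $T_\mu$ is monotone: $J\le J'$ implies $T_\mu J\le T_\mu J'$. A policy $\mu$ is \emph{greedy} for $J$ if $T_\mu J=TJ$. One is obtained by choosing a minimizing action in each state.

\subsection{Optimistic policy iteration with Monte Carlo policy evaluation}

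From an arbitrary $J_0$, the algorithm generates
\begin{equation}\label{eq:J}
J_{t+1}=(1-\gamma_t)J_t+\gamma_t(J^{\mu_t}+w_t),\qquad T_{\mu_t}J_t=TJ_t ,
\end{equation}
where $J^{\mu_t}(i)+w_t(i)$ is the total cost of a trajectory simulated from $i$ under $\mu_t$. Let $\F_t$ be the history just before this simulation, so that $J_t$ and $\mu_t$ are $\F_t$-measurable and $w_t$ is $\F_{t+1}$-measurable. Subject to this, ties between greedy policies may be broken in any way. As in \cite{liu}, all we use about the noise is that, for some constant $C$,
\begin{equation}\label{eq:noise}
\mathbb{E}[w_t\mid\F_t]=0,\qquad \mathbb{E}[\norm{w_t}^2\mid\F_t]\le C .
\end{equation}
Simulated costs satisfy this bound because $\Pi$ is finite and termination times have geometric tails.

\begin{assum}\label{as:step}
The deterministic stepsizes $\gamma_t\ge0$ have $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.
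\end{assum}

\subsection{Preliminaries}

We need two standard facts. The first is the monotonicity argument behind policy improvement \cite{howard,bt}.

\begin{lem}\label{lem:mono}
Let $\mu$ be proper and $J\in\Real^n$.
\begin{enumerate}
\item[(a)] If $T_\mu J\le J$, then $J^\mu\le T_\mu J$.
\item[(b)] If $J\le T_\mu J$, then $J\le J^\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
The sequence $T_\mu^kJ=\sum_{l<k}P_\mu^lg_\mu+P_\mu^kJ$ tends to $J^\mu$. By monotonicity of $T_\mu$, it is nonincreasing in case (a) and nondecreasing in case (b).
\end{proof}

The second says that averaging cannot raise an upper limit. It is a deterministic statement. Treating the noise through the tails of a convergent series is a familiar device in stochastic approximation (cf.\ \cite{kc}).

\begin{lem}\label{lem:avg}
Let $\gamma_t\ge0$, $\gamma_t\ra0$, and $\sum_t\gamma_t=\infty$. If real sequences $x_t,u_t,\xi_t$ satisfy
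\[
x_{t+1}\le(1-\gamma_t)x_t+\gamma_t(u_t+\xi_t)
\]
and $\sum_t\gamma_t\xi_t$ converges, then $\limsup_t x_t\le\limsup_t u_t$.
\end{lem}

\begin{proof}
Take any real $b>\limsup_t u_t$. Put $r_t=\sum_{s\ge t}\gamma_s\xi_s$ and $y_t=x_t+r_t-b$. Then $r_t\ra0$ and
\[
y_{t+1}\le(1-\gamma_t)y_t+\gamma_t(u_t+r_t-b).
\]
From some time $t_0$ on, $\gamma_t\le1$ and the last term is nonpositive, so $y_t\le y_{t_0}\prod_{s=t_0}^{t-1}(1-\gamma_s)$. The product tends to $0$ because $\sum_t\gamma_t=\infty$. Hence $\limsup_t x_t\le b$.
\end{proof}

\section{Convergence analysis for the stochastic shortest path problem}\label{sec:main}

On each sample path, let $\Pi_\infty$ be the set of policies that occur infinitely often in $\set{\mu_t}$. Since $\Pi$ is finite, $\mu_t\in\Pi_\infty$ for all large $t$. Define
\[
\bar J=\max_{\mu\in\Pi_\infty}J^\mu=\limsup_{t\ra\infty}J^{\mu_t}.
\]
We first apply Lemma \ref{lem:avg} to the iterates and to their residuals. An estimate like (\ref{eq:box}) appears in \cite{ov1}, and (\ref{eq:res}) is due to Tsitsiklis \cite{tsitsiklis}.

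\begin{lem}\label{lem:est}
Under Assumptions \ref{as:proper} and \ref{as:step}, with probability 1,
\begin{gather}
J^*\le\liminf_{t\ra\infty}J_t\le\limsup_{t\ra\infty}J_t\le\bar J,\label{eq:box}\\
\limsup_{t\ra\infty}\,(TJ_t-J_t)\le0.\label{eq:res}
\end{gather}
\end{lem}

\begin{proof}
Let $v_t=(P_{\mu_t}-I)w_t$. Then $\norm{v_t}\le2\norm{w_t}$, and $\mathbb{E}[v_t\mid\F_t]=0$ because $\mu_t$ is $\F_t$-measurable. By (\ref{eq:noise}), the partial sums of $\sum_t\gamma_tw_t$ and $\sum_t\gamma_tv_t$ are, in each component, martingales with second moments at most $4C\sum_t\gamma_t^2$. A martingale bounded in $L^2$ converges with probability 1 \cite[Section 12.1]{williams}. Fix a sample path on which both series converge.

Lemma \ref{lem:avg}, applied to the components of $J_t$ and of $-J_t$, gives (\ref{eq:box}), since $J^{\mu_t}\ge J^*$.

Now let $c_t=TJ_t-J_t$. The affine map $J\mapsto T_{\mu_t}J-J$ sends $J_t$ to $c_t$ and $J^{\mu_t}+w_t$ to $v_t$. Therefore
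\begin{equation}\label{eq:c}
c_{t+1}\le T_{\mu_t}J_{t+1}-J_{t+1}=(1-\gamma_t)c_t+\gamma_tv_t,
\end{equation}
and Lemma \ref{lem:avg} with $u_t=0$ gives (\ref{eq:res}).
\end{proof}

The main theorem of \cite{liu} follows from these two estimates by monotonicity.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:proper} and \ref{as:step} hold. With probability 1, the iterates (\ref{eq:J}) satisfy $J_t\ra J^*$, and $\mu_t$ is optimal for all large $t$.
\end{thm}

\begin{proof}
Fix a sample path on which (\ref{eq:box}) and (\ref{eq:res}) hold, and let $\mu\in\Pi_\infty$. By (\ref{eq:box}), $J_t$ is bounded, so it has a limit point $L$ along the times at which $\mu_t=\mu$. At these times $T_\mu J_t=TJ_t$. Passing to the limit and using (\ref{eq:res}) and (\ref{eq:box}), we get
\[
T_\mu L=TL\le L\le\bar J .
\]
By Lemma \ref{lem:mono}(a), for every $\nu\in\Pi$,
\[
J^\mu\le T_\mu L=TL\le T_\nu L\le T_\nu\bar J .
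\]
Maximizing over $\mu\in\Pi_\infty$ gives $\bar J\le T_\nu\bar J$, so $\bar J\le J^\nu$ by Lemma \ref{lem:mono}(b). As $\nu$ is arbitrary, $\bar J\le J^*$. Thus every policy in $\Pi_\infty$ is optimal, and $J_t\ra J^*$ by (\ref{eq:box}).
\end{proof}

\begin{rem}
The proof assumes neither Bellman's equation $TJ^*=J^*$ nor the existence of a policy that is optimal at all states simultaneously. The objects $\Pi_\infty$ and $\bar J$ depend on the future, but the difficulty addressed in \cite{errata} does not arise, because no probabilistic statement is used once the sample path is fixed. A problem with discount factor $\alpha<1$ is the special case with transition probabilities $\alpha P_{ij}(a)$.
\end{rem}

\section{The case with nonuniform initial exploration}\label{sec:nonuniform}

In \cite{liu}, the proof of the main theorem is reused for an algorithm that simulates one trajectory per iteration (see also \cite{tsitsiklis}). The present proof can be reused in the same way. Suppose that, given $\F_t$ and independently of $w_t$, a single state is drawn, state $i$ having a fixed probability $p(i)>0$. Let $\chi_t(i)$ be the $\F_{t+1}$-measurable indicator that $i$ is drawn, and let
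\begin{equation}\label{eq:nonuni}
J_{t+1}(i)=J_t(i)+\gamma_t(i)\chi_t(i)\big(J^{\mu_t}(i)+w_t(i)-J_t(i)\big),\qquad T_{\mu_t}J_t=TJ_t .
\end{equation}

\begin{prop}\label{prop:nonuni}
Let Assumptions \ref{as:proper} and \ref{as:step} hold, and let $\gamma_t(i)=\gamma_t\rho_t(i)/p(i)$, where $\rho_t(i)\ge0$ is $\F_t$-measurable and tends to $1$ with probability 1. Then the conclusions of Theorem \ref{thm:main} hold for (\ref{eq:nonuni}).
\end{prop}

This covers both stepsize rules of \cite{liu}. One is $\rho_t(i)=1$. The other is the sample average $\gamma_t(i)=1/(1+\sum_{s<t}\chi_s(i))$, for which we take $\gamma_t=1/(t+1)$ and use the strong law of large numbers.

\begin{proof}
The proof of Theorem \ref{thm:main} uses only greediness, (\ref{eq:box}), and (\ref{eq:res}), so it suffices to verify these two estimates. A series of conditionally centred terms converges with probability 1 if the sum of their conditional second moments is finite with probability 1. Indeed, stopping just before that sum exceeds an integer $k$ gives a martingale bounded in $L^2$.

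Fix $i$ and put $a_t=\gamma_t(i)\chi_t(i)$, which tends to $0$. By this criterion, $\sum_t(a_t-\gamma_t\rho_t(i))$ and $\sum_ta_tw_t(i)$ converge. In particular $\sum_ta_t=\infty$, and Lemma \ref{lem:avg} with stepsizes $a_t$ gives (\ref{eq:box}).

It follows that $d_t=J^{\mu_t}-J_t$ is bounded with probability 1. The update (\ref{eq:nonuni}) is (\ref{eq:J}) with $w_t$ replaced by $e_t+\hat w_t$, where
\[
e_t(i)=(\rho_t(i)-1)d_t(i),\qquad
\hat w_t(i)=\rho_t(i)\Big[\frac{\chi_t(i)}{p(i)}\big(d_t(i)+w_t(i)\big)-d_t(i)\Big].
\]
Thus (\ref{eq:c}) holds with $v_t=(P_{\mu_t}-I)(e_t+\hat w_t)$. The terms $\hat w_t$ are conditionally centred, and their conditional second moments are bounded along almost every path, so $\sum_t\gamma_t(P_{\mu_t}-I)\hat w_t$ converges. Lemma \ref{lem:avg} with $u_t=(P_{\mu_t}-I)e_t\ra0$ gives (\ref{eq:res}).
\end{proof}

\section{An illustrative example}\label{sec:ex}

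Theorem \ref{thm:main} uses the noise only through the convergence of $\sum_t\gamma_tw_t$ and $\sum_t\gamma_tv_t$. One might hope to shorten the proof further by discarding the second series, and the residual step with it. The following example shows that the first series alone is not enough.

\begin{exmp}
Let $S=\set{1,2,3,4}$ and $A=\set{0,1,2,3,4}$. Action $0$ terminates. Action $a\ge1$ leads to state $a$ with probability $4/5$ and terminates otherwise. The stage costs are $g=(1,1,-1,-1)$, whatever the action. Every policy is then proper, and every policy is greedy for $J=0$. Writing a policy as its list of actions, we have
\begin{align*}
J^{(1,0,1,1)}&=(5,1,3,3), & J^{(3,3,3,0)}&=(-3,-3,-5,-1),\\
J^{(0,2,2,2)}&=(1,5,3,3), & J^{(4,4,0,4)}&=(-3,-3,-1,-5).
\end{align*}
These four vectors sum to zero. Let $\mu_t$ cycle through the four policies, and take $J_0=0$, $\gamma_t=1/(t+1)$, and the deterministic errors $w_t=-J^{\mu_t}$, which violate (\ref{eq:noise}). Then $\sum_t\gamma_tw_t$ converges by Dirichlet's test, yet (\ref{eq:J}) gives $J_t=0\ne J^*$ for all $t$. Here $v_t=g$, so the second series diverges.
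\end{exmp}

In this example, $0$ is also a suboptimal equilibrium of the mean-field inclusion $\dot J\in\operatorname{conv}\set{J^\mu-J:\,T_\mu J=TJ}$. Theorem \ref{thm:main} therefore cannot be proved by showing that all solutions of this inclusion tend to $J^*$.

\section{Conclusions}\label{sec:con}

We have derived the convergence of synchronous MCES for stochastic shortest path problems with proper policies from the convergence of two martingales, a scalar averaging lemma, and monotonicity. No weighted norm, perturbed operator, comparison process, or general stochastic approximation theorem is needed.

Properness enters only through $P_\mu^k\ra0$ and the noise bound (\ref{eq:noise}). Since no contraction common to all policies is required, the argument may also be useful for problems with improper policies, where simulated trajectories have to be truncated.

\end{document}
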